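# Hardness of Improperly Learning Confidence Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the problem of learning, from samples of an arbitrary distribution on $\mathbb R^d$, a confidence set whose volume is comparable to that of the best ellipsoid. Existing hardness results apply only when the learner must return an ellipsoid, and for balls such results can be evaded by returning other shapes. We show that for ellipsoids they cannot. Assume the hardness of learning with errors, and a subexponential form of the circular security assumption used in fully homomorphic encryption. Then no polynomial-time learner, whatever the shape of its output, comes within a factor $\beta^{\frac12 2^{(\log d)^{1/3}}}$ of the volume of the best ellipsoid of condition number $\beta$, already for some $\beta=2^{d^{o(1)}}$. This holds even when the ellipsoid has coverage $1-o(1)$ and the learner needs only coverage $1/d$. For statistical query learners, we show unconditionally that no finite factor is achievable with polynomial resources. The main tool is a way of placing almost all the mass of a distribution near one hyperplane while the distribution appears to have a bounded density.

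## 1. Introduction

The minimum volume principle summarizes a distribution by the smallest set, within a given class, that carries a prescribed probability. For ellipsoids it gives the robust estimator of Rousseeuw (1985), and it underlies many methods for anomaly detection and prediction regions (Polonik, 1997; Scott and Nowak, 2006). Ellipsoids have VC dimension $O(d^2)$, so polynomially many samples suffice for every distribution if a small slack in coverage is allowed.

The computational problem is more delicate. It is NP-hard to decide whether a given fraction of a point set lies in a hyperplane (Khachiyan, 1995; see also Hardt and Moitra, 2013), so the volume of the best ellipsoid cannot be approximated within any factor. However, a confidence set need not be an ellipsoid. It needs only coverage, small volume, and a membership test. The NP-hard instances have polynomially many atoms, so an *improper* learner, which may return any shape, solves them by returning tiny neighborhoods of its sample.

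Recent work shows that this distinction matters. For Euclidean balls, Gao et al. (2025a) prove that a volume ratio of $\exp(d^{1-\epsilon})$ is NP-hard for proper learners, and give an improper learner with ratio $\exp(d^{1/2+o(1)})$. For ellipsoids with condition number $\beta$ and coverage $1-\alpha$, Gao et al. (2025b) obtain ratio $(4\beta)^{O(\gamma d)}$ with coverage $1-O(\alpha/\gamma)$, for any $\gamma\in(0,1)$. They support the dependence on $\beta$ with a reduction from small set expansion, which again applies only to proper learners. This leaves open whether an improper learner can compete with all ellipsoids, with no dependence on the condition number.

We give a negative answer, under lattice assumptions for polynomial-time learners and unconditionally for statistical query learners. To our knowledge, these are the first lower bounds against ellipsoids that place no restriction on the shape of the output.

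The usual route to hardness of improper learning is to make the target compute a decryption function (Kearns and Valiant, 1994). For linear targets, one lifts ciphertexts to their low-degree monomials, since a periodic function agrees with a low-degree polynomial on typical inputs (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023). This does not suffice here. The lifted points lie in a known set of volume zero, and adding noise moves them off the hidden hyperplane. The "parallel pancake" distributions of Diakonikolas et al. (2017), Bruna et al. (2021) and Gupte et al. (2022) have the opposite defect. They look full-dimensional, but their mass is spread over many hyperplanes.

Our construction combines the two. We start with a point that satisfies a secret linear relation modulo the integers. We then add a lifted ciphertext that supplies the missing integer part, which moves almost all the pancakes onto a single hyperplane. The normal vector of that hyperplane contains the decryption key, so the encrypted message must depend on the key. We produce such ciphertexts by homomorphic evaluation, following Gentry (2009) and Barak et al. (2010).

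## 2. Overview of Main Results

### 2.1 Preliminaries

We write $\log$ for the base-two logarithm, $[n]:=\{1,\dots,n\}$, and $\operatorname{vol}$ for Lebesgue measure. Floors and remainders of vectors are taken coordinatewise. An *ellipsoid* is an invertible affine image of the closed unit ball. Its *condition number* is the ratio of its longest axis to its shortest. The *coverage* of a set $S$ under a distribution $\mathcal D$ is $\mathcal D(S)$, and $\mathcal D(F)$ denotes the expectation of a function $F$.

An *efficient learner* is a randomized algorithm that reads binary digits of i.i.d. samples from $\mathcal D$ and runs in time $\operatorname{poly}(d)$. It outputs a Boolean circuit that decides membership in a set $S$ from $\operatorname{poly}(d)$ digits of a point, so $S$ is a union of dyadic cubes. Some requirement of this kind is necessary, since otherwise "the best ellipsoid for this sample" would be a legal output. Our condition numbers are at most $2^{O(d)}$, so running times polynomial in $\log\beta$ are covered.

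A *statistical query* (SQ) learner (Kearns, 1998; Feldman et al., 2017) adaptively chooses Borel functions $F:\mathbb R^d\to[-1,1]$ and receives $\mathcal D(F)$ up to an additive tolerance. Its computation is unrestricted, and it may output any Borel set.

### 2.2 Polynomial-Time Learners

The first result uses two assumptions about learning with errors (LWE), stated in Section 4.1. One is circular security with a polynomial modulus, against subexponential-size attacks. The other is ordinary LWE in dimension $n$ with modulus $2^L$, against polynomial-size attacks.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, where $2^{(\log n)^{0.99}}\le L(n)\le n$. For every efficient learner and all large $n$, there are a distribution in dimension $d=(1+o(1))n$ and an ellipsoid $E$ with the following properties. The coverage of $E$ is $1-o(1)$, and its condition number is at most $\beta=2^Ln^{O(1)}$. With probability $1-o(1)$, the output $S$ either has coverage less than $1/d$ or satisfies*
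$$\operatorname{vol}(S)\ \ge\ \beta^{\frac12 2^{(\log d)^{1/3}}}\operatorname{vol}(E).$$

The full version is Theorem 6. The smallest permitted $L$ gives $\beta=2^{d^{o(1)}}$. The choice $L=\lceil n^{1-\epsilon}\rceil$ rules out a volume ratio of $2^{d^{1-\epsilon}}$. For $L=\lceil n/2^{(\log n)^{1/3}/2}\rceil$, where LWE still has no known polynomial-time attack, even the normalized ratio $(\operatorname{vol}(S)/\operatorname{vol}(E))^{1/d}$ exceeds every quasi-polynomial in $d$.

### 2.3 Statistical Query Learners

In the SQ model no assumption is needed, and the gap is infinite.

**Theorem 2.** *Let $\lambda:=\lfloor(\log d)^2/(\log\log d)^4\rfloor$. For large $d$, no SQ learner that makes $2^{\lambda/10}$ queries of tolerance $2^{-\lambda/10}$ can, for every distribution and with constant probability, attain coverage $1/d$ with volume within a finite factor of that of every ellipsoid of coverage $1-1/\log d$. The factor may depend arbitrarily on $d$.*

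The full version is Theorem 9. Section 6 gives consequences for conformal prediction and density estimation.

## 3. The Core Techniques

Both lower bounds use the same device. We first show that decryption is usually an exact linear function of a lifted ciphertext. We then use this to replace an integer vector by a vector that hides it but has the same inner product with the lifted key.

### 3.1 Warm-up: Linear Decryption

Let $\lambda$ be a key length and let $q=2^\ell\ge2$. A *key* is a vector $s\in\{0,1\}^\lambda$, and a *ciphertext* is a pair $c=(a,b)\in\mathbb Z_q^\lambda\times\mathbb Z_q$. Define
$$\operatorname{Dec}_s(a,b):=\mathbf 1\{(b-\langle a,s\rangle)\bmod q\in[q/4,\,3q/4)\}.$$
For $q=2$ this is the parity of $b+\langle a,s\rangle$.

Fix an integer $1\le W\le\lambda/4$, and put $\Delta:=2W\ell$. Call $s$ *balanced* if $|\sum_is_i-\lambda/2|\le W$. By Hoeffding's inequality, a uniform key is balanced with probability at least $1-2e^{-2W^2/\lambda}$.

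Index the coordinates of $\mathbb R^N$ by the sets $T\subseteq[\lambda]$ of size at most $\Delta$, so that $N\le(\lambda+1)^\Delta$. The *lifted key* is
$$\psi(s):=\Big(\prod_{i\in T}s_i\Big)_T\in\{0,1\}^N .$$
Its coordinate at $T=\emptyset$ equals $1$. The next lemma is an interpolation argument of the kind used by Daniely (2016) and Alman and Williams (2017).

**Lemma 3.** *There is a map $\phi:\mathbb Z_q^{\lambda+1}\to\mathbb Z^N$, computable in time $\lambda^{O(\Delta)}$, with $\|\phi(c)\|_\infty\le(16\lambda)^\Delta$ for all $c$, such that the following holds. If $s$ is balanced and $a$ is uniform, then with probability at least $1-2\ell e^{-W^2/(2\lambda)}$,*
$$\langle\phi(a,b),\psi(s)\rangle=\operatorname{Dec}_s(a,b)\qquad\text{for all }b\in\mathbb Z_q .$$

**Proof.** Write $a=\sum_{j=0}^{\ell-1}2^ja^{(j)}$ with $a^{(j)}\in\{0,1\}^\lambda$, and let $y_j(s):=\langle a^{(j)},s\rangle$. Then $\operatorname{Dec}_s(a,b)=F(y(s))$ for a function $F:\mathbb Z^\ell\to\{0,1\}$ that depends only on $b$.

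Let $I$ be the set of integers in $[\lambda/4-W,\lambda/4+W]$, and let $y_*$ be its least element. By Newton's formula, $F$ agrees on $I^\ell$ with the polynomial
$$P(y):=\sum_{m\in\{0,\dots,|I|-1\}^\ell}(\nabla^mF)(y_*,\dots,y_*)\prod_j\binom{y_j-y_*}{m_j},$$
where $\nabla^m$ is the iterated forward difference. This polynomial has degree at most $\Delta$ and is integer-valued on $\mathbb Z^\ell$. It has at most $(2W+1)^\ell\le2^\Delta$ terms. In absolute value, each difference is at most $2^\Delta$, and each product is at most $(2\lambda)^\Delta$ on $[0,\lambda]^\ell$. Hence $|P(y(s))|\le(8\lambda)^\Delta$ for every key $s$.

Let $\phi(a,b)$ be the coefficient vector of the multilinear polynomial that equals $P(y(s))$ on $\{0,1\}^\lambda$. Its degree is at most $\Delta$, and Möbius inversion gives
$$\phi_T(a,b)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P(y(\mathbf 1_{T'})).$$
This proves integrality, the size bound and the running time.

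Now let $s$ be balanced and $a$ uniform. Each $y_j(s)$ is a sum of at most $\lambda$ independent fair bits, with mean within $W/2$ of $\lambda/4$. By Hoeffding's inequality it lies outside $I$ with probability at most $2e^{-W^2/(2\lambda)}$. When all $\ell$ of these sums lie in $I$, we have $P(y(s))=F(y(s))$ for every $b$. ∎

### 3.2 Masking an Integer Vector

Algorithm 1 uses an oracle $\mathrm{ENC}$, which takes a Boolean circuit $f$ on $\{0,1\}^\lambda$ and returns a random ciphertext. We call the oracle *valid for $s$* if each response $(a,b)$ has $a$ uniformly distributed and satisfies $\operatorname{Dec}_s(a,b)=f(s)$. We call it *blank* if each response is uniform and independent of everything else.

> **Algorithm 1** Masking
>
> **input** A bit length $h$, a vector $k\in\mathbb Z^N$ with $\|k\|_1<2^{h-1}$, access to $\mathrm{ENC}$.
>
> **output** A vector $\Phi\in\mathbb Z^N$.
>
> 1. For $l=0,\dots,h-1$, let $f_l$ be a circuit that maps $s'\in\{0,1\}^\lambda$ to bit $l$ of $\langle k,\psi(s')\rangle+2^{h-1}$.
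> 2. Let $c_l:=\mathrm{ENC}(f_l)$ for each $l$.
> 3. Return $\Phi:=\sum_l2^l\phi(c_l)-2^{h-1}\mathbf e_\emptyset$, where $\mathbf e_\emptyset$ is the basis vector indexed by $\emptyset$.

The integer in Step 1 lies in $[0,2^h)$, and the circuits have size $\operatorname{poly}(N,\lambda,h)$.

**Proposition 4.** *The output of Algorithm 1 satisfies $\|\Phi\|_\infty\le2^{h+1}(16\lambda)^\Delta$. Moreover:*

1. *If $s$ is balanced and the oracle is valid for $s$, then $\langle\Phi,\psi(s)\rangle=\langle k,\psi(s)\rangle$ with probability at least $1-2h\ell e^{-W^2/(2\lambda)}$.*
2. *If the oracle is blank, then the law of $\Phi$ does not depend on $k$.*

**Proof.** The size bound and the second claim are immediate. For the first claim, Lemma 3 and a union bound give $\langle\phi(c_l),\psi(s)\rangle=f_l(s)$ for all $l$, with the stated probability. On this event,
$$\langle\Phi,\psi(s)\rangle=\sum_l2^lf_l(s)-2^{h-1}=\langle k,\psi(s)\rangle. \qquad∎$$

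The proposition is applied as follows. Take a secret matrix $R$, split $Rz$ into its integer part $k$ and fractional part $g$, and publish the point $(z,x)$ with $x=g+\Phi$. With a valid oracle, this point usually lies on the hyperplane
$$\langle x-Rz,\psi(s)\rangle=0 .$$
With a blank oracle, it depends on $R$ only through $Rz\bmod1$, which will look uniform.

## 4. Hardness for Polynomial-Time Learners

### 4.1 Preliminaries

Let $\chi_m$ be the distribution on the integers $e\in[-m,m]$ with mass proportional to $\exp(-e^2/(2m))$. An *LWE sample for $s$* is $(a,\langle a,s\rangle+e)\in\mathbb Z_q^{\lambda+1}$, with $a$ uniform and $e\sim\chi_\lambda$.

Let $G$ be the matrix whose $(\lambda+1)\ell$ rows are the vectors $2^j\mathbf e_i$, for $0\le j<\ell$ and $i\in[\lambda+1]$. An *evaluation key for $s$* is a tuple $A=(A_1,\dots,A_\lambda)$ with $A_i=Z_i+s_iG$, where the rows of the matrices $Z_i$ are independent LWE samples for $s$. Thus $A$ encrypts the bits of $s$ under $s$ itself, in the scheme of Gentry et al. (2013).

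**Assumption 1** (Circular security). *Fix any $\kappa\ge2$, let $q$ be the least power of two that is at least $\lambda^\kappa$, and let $s$ be a uniform key. For all large $\lambda$, no circuit of size $2^{\lambda^{2/3}}$ distinguishes an evaluation key for $s$, together with further independent LWE samples for $s$, from uniformly random data with advantage more than $2^{-\lambda^{2/3}}$.*

**Assumption 2** (LWE with modulus $2^L$). *Let $Q=2^{L(n)}$ with $L(n)$ an integer, and let $r\sim\chi_n^n$. Circuits of size $\operatorname{poly}(n)$ have advantage $n^{-\omega(1)}$ in distinguishing independent samples $(u,\langle u,r\rangle+e)\in\mathbb Z_Q^{n+1}$, with $u$ uniform and $e\sim\chi_n$, from uniform ones.*

Assumption 2 is the problem of Regev (2009) in the normal form of Applebaum et al. (2009). Known lattice attacks on it take time roughly exponential in $n/L$. Assumption 1 is a subexponential, binary-key version of the assumption behind bootstrapping in fully homomorphic encryption; see Hsieh et al. (2023) and Micciancio and Vaikuntanathan (2024) for formulations. It is not known to follow from plain LWE. The best attacks that we know of take time $2^{\lambda^{1-o(1)}}$ (Kirchner and Fouque, 2015).

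The following fact is known (Gentry, 2009; Brakerski and Vaikuntanathan, 2014). Appendix A proves it in the form that we use.

**Lemma 5.** *There are an absolute constant $\kappa_0\ge2$ and a deterministic polynomial-time algorithm $\mathrm{Eval}$ with the following property. Let $\lambda$ be large, and let $q$ be the least power of two that is at least $\lambda^{\kappa_0}$. Given any tuple $A$ of matrices of the above shape and a circuit $f$, the algorithm returns a ciphertext $(a,b)$. If $A$ is an evaluation key for $s$, then $b-\langle a,s\rangle\equiv f(s)q/2+e\pmod q$ for some $|e|\le q/8$.*

### 4.2 Results

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, where $2^{(\log n)^{0.99}}\le L\le n$. Let $M:=\lceil2^{(\log n)^{1/3}}\rceil$. For all large $n$, there are a dimension $d=n+n^{o(1)}$, a number $V\ge1$, and a randomly chosen distribution $\mathcal D$ on $[-n^5,n^5]^d$ such that:*

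1. *With probability $1-o(1)$, there is an ellipsoid $E$ of condition number at most $2^Ln^{O(1)}$ with*
$$\mathcal D(E)\ge1-1/M\qquad\text{and}\qquad\operatorname{vol}(E)\le2^{-(1-o(1))ML}\,V .$$
2. *For every efficient learner and every constant $\kappa>0$, with probability $1-n^{-\omega(1)}$ over $\mathcal D$ and the run of the learner,*
$$\mathcal D(S)\le\operatorname{vol}(S)/V+n^{-\kappa}.$$

To deduce Theorem 1, take $\kappa=2$ and fix $\mathcal D$ by averaging. Coverage $1/d$ then forces $\operatorname{vol}(S)\ge V/n^2$. Since $\log n=o(L)$, the volume ratio is at least $\beta^{(1-o(1))M}$, and $M=(1+o(1))2^{(\log d)^{1/3}}$.

For comparison, the hardness result of Gao et al. (2025b) separates coverage $1-\alpha$ from coverage $1-(1+\delta)\alpha$, for small constants $\alpha$ and $\delta$. Theorem 6 separates coverage $1-o(1)$ from inverse-polynomial coverage and allows any output shape. Their result is stronger in two other respects: it gives the exponent $\Omega(d)$ in place of $M$, and it applies to smaller $\beta$.

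### 4.3 Analysis

Throughout, $n$ is sufficiently large. Set
$$\lambda:=\lceil(\log n)^{8/5}\rceil,\qquad W:=\lceil3\sqrt{\lambda\ln M}\rceil,\qquad h:=\lceil4\log n\rceil+1,$$
and take $q$ from Lemma 5. Then $\ell=O(\log\log n)$ and $W=O((\log n)^{29/30})$, so
$$N\le(16\lambda)^\Delta\le2^{(\log n)^{0.98}},\qquad N\log n=o(L). \tag{1}$$
Put $p:=MN$, $d:=n+p$ and $\rho:=n^{3/2}$. Let $V$ be the volume of the ball of radius $\rho$ in $\mathbb R^n$.

The distribution $\mathcal D$ is specified by a uniform key $s$, an evaluation key $A$ for $s$, and matrices $R_1,\dots,R_M\in\mathbb Z^{N\times n}$ with independent entries from $\chi_n$. These are drawn once. Define
$$\mathrm{ENC}(f):=\mathrm{Eval}(A,f)+(\text{a fresh LWE sample for }s). \tag{2}$$
The first $\lambda$ coordinates of (2) are uniform, and its error is at most $q/8+\lambda<q/4$. Hence this oracle is valid for $s$. Algorithm 2 defines $\mathcal D$.

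> **Algorithm 2** One draw from $\mathcal D$
>
> 1. Draw $U$ uniformly from the centered ball of radius $\rho$ in $\mathbb R^n$, $u$ uniformly from $\{0,\dots,Q-1\}^n$, and $\xi$ uniformly from $[0,1)^n$. Set $z:=\lfloor U\rfloor+(u+\xi)/Q$.
> 2. For each $i\in[M]$, draw $e_i\sim\chi_n^N$, and draw $\xi_i$ uniformly from $[0,1)^N$. Set $v_i:=(R_iu+e_i)\bmod Q$ and $g_i:=(v_i+\xi_i)/Q$.
> 3. For each $i\in[M]$, set $k_i:=R_i\lfloor U\rfloor+(R_iu+e_i-v_i)/Q\in\mathbb Z^N$. Run Algorithm 1 on $k_i$ with the oracle (2), obtaining $\Phi_i$.
> 4. Return $(z,x_1,\dots,x_M)$, where $x_i:=g_i+\Phi_i$.

We record some bounds that always hold. Entries of $R_i$ and $e_i$ are at most $n$ in absolute value, so
$$\|g_i+k_i-R_iz\|_\infty=\|\xi_i+e_i-R_i\xi\|_\infty/Q\le3n^2/Q. \tag{3}$$
Also $\|z\|_2\le\rho+\sqrt n=\rho(1+1/n)=:\rho'$. It follows that $\|R_iz\|_\infty\le2n^3$ and $\|k_i\|_1\le3Nn^3<n^4\le2^{h-1}$. Thus $k_i$ is a legal input to Algorithm 1. Finally, (1) and Proposition 4 give $\|x_i\|_\infty\le n^5$.

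#### 4.3.1 A Small Ellipsoid

**Lemma 7.** *If $s$ is balanced, then there is an ellipsoid with the properties in part 1 of Theorem 6.*

**Proof.** We have $e^{-W^2/(2\lambda)}\le M^{-9/2}$ and $2h\ell\le M$. By Proposition 4 and a union bound, with probability at least $1-1/M$ a draw satisfies $\langle\Phi_i,\psi(s)\rangle=\langle k_i,\psi(s)\rangle$ for all $i$. For such a draw, (3) gives
$$|\langle x_i-R_iz,\psi(s)\rangle|\le3Nn^2/Q\le\tau:=n^3/Q\qquad\text{for all }i\in[M]. \tag{4}$$

Define a linear map $\Lambda(z,x):=(\sqrt n\,z/\rho',\,y)$ by
$$y_{i,\emptyset}:=\langle x_i-R_iz,\psi(s)\rangle/\tau,\qquad y_{i,T}:=x_{i,T}/n^5\quad(T\ne\emptyset),$$
and let $E:=\{(z,x):\|\Lambda(z,x)\|_2^2\le d\}$. A draw satisfying (4) has $\|y\|_\infty\le1$, so $\|\Lambda(z,x)\|_2^2\le n+p=d$. Hence $\mathcal D(E)\ge1-1/M$.

List the coordinates $(i,\emptyset)$ last. Then $\Lambda$ is triangular, and since $\psi_\emptyset(s)=1$,
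$$|\det\Lambda|^{-1}=(\rho'/\sqrt n)^n\,n^{5(p-M)}\,\tau^M\le(\rho'/\sqrt n)^n\,n^{5p}\,Q^{-M}.$$
Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$. We have $\omega_d\le2^p\omega_n$, $\ \omega_n\rho'^{\,n}\le eV$, and $d^{d/2}n^{-n/2}\le(ed)^{p/2}$. Therefore
$$\operatorname{vol}(E)=\frac{\omega_d\,d^{d/2}}{|\det\Lambda|}\le eV\big(2\sqrt{ed}\,n^5\big)^pQ^{-M}=V\,2^{-ML+O(MN\log n)} .$$
By (1), the exponent is $-(1-o(1))ML$.

The entries of $\Lambda$ are at most $Qn^{O(1)}$ in absolute value. Those of $\Lambda^{-1}$ are at most $n^{O(1)}$, because $\tau\le1$ and
$$x_{i,\emptyset}=\tau y_{i,\emptyset}+\langle R_iz,\psi(s)\rangle-n^5\sum_{T\ne\emptyset}\psi_T(s)\,y_{i,T}.$$
So the condition number of $E$ is at most $Qn^{O(1)}$. ∎

#### 4.3.2 A Reference Distribution with Bounded Density

Let $\mathcal D_0$ be the output distribution of Algorithm 2 after two changes: the oracle is blank, and the $v_i$ are independent and uniform on $\{0,\dots,Q-1\}^N$. By Proposition 4, $\mathcal D_0$ involves no secrets.

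**Lemma 8.** *The distribution $\mathcal D_0$ has density at most $1/V$. Under Assumptions 1 and 2, circuits of size $\operatorname{poly}(n)$ have advantage $n^{-\omega(1)}$ in distinguishing i.i.d. samples of the randomly chosen $\mathcal D$ from i.i.d. samples of $\mathcal D_0$.*

**Proof.** The vector $(u+\xi)/Q$ is uniform on $[0,1)^n$. So the density of $z$ at a point is the probability that $U$ falls in the integer cell containing that point, which is at most $1/V$. Under $\mathcal D_0$, the vector $(g_1,\dots,g_M)$ is uniform on $[0,1)^p$ and independent of $(z,\Phi_1,\dots,\Phi_M)$. The conditional density of $x$ given $z$ is therefore at most $1$. This proves the first claim.

For the second claim, note first that by (1), any polynomial number of digits of the output of Algorithm 2 can be generated in time $\operatorname{poly}(n)$. The variable $\lfloor U\rfloor$ and the noise can be sampled to within statistical distance $2^{-n}$, an error that we ignore.

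Let $\mathcal D_1$ be obtained from $\mathcal D$ by making only the oracle blank. Suppose we are given a challenge for Assumption 1, consisting of a tuple $A$ and further vectors in $\mathbb Z_q^{\lambda+1}$. Draw $R_1,\dots,R_M$ and run Algorithm 2 repeatedly, using a new challenge vector as the fresh sample in each call to (2). None of this requires $s$.

If the challenge is real, we obtain samples of $\mathcal D$. If it is uniform, each oracle response is shifted by an independent uniform vector, so we obtain samples of $\mathcal D_1$. Since $2^{\lambda^{2/3}}\ge2^{(\log n)^{16/15}}=n^{\omega(1)}$, Assumption 1 bounds the advantage of a polynomial-size circuit by $n^{-\omega(1)}$.

Sampling from $\mathcal D_1$ does not require the vectors $k_i$. The matrices $R_i$ now enter only through $(u,v_1,\dots,v_M)$. Each of the $p$ coordinates of $(v_1,\dots,v_M)$ forms, with $u$, a sample as in Assumption 2, and the $p$ secrets are independent. Replace these coordinates by uniform ones, one coordinate at a time across all samples. In each step the reduction takes $u$ and that coordinate from its challenge and generates the rest itself. The total advantage is $p\cdot n^{-\omega(1)}$, and the final distribution is $\mathcal D_0$. ∎

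**Proof of Theorem 6.** The key is balanced with probability at least $1-2M^{-18}$, so part 1 follows from Lemma 7.

For part 2, consider the following test on a stream of samples.

1. Run the learner to obtain $S$, treating a malformed output as the empty set.
2. Compute the fraction of $m:=\lceil n^{2\kappa+1}\rceil$ further samples that lie in $S$.
3. Generate $m$ points from $\mathcal D_0$, and compute the fraction of these that lie in $S$.
4. Accept if the first fraction exceeds the second by more than $n^{-\kappa}/2$.

The test has polynomial size. If the stream comes from $\mathcal D_0$, it accepts with probability $e^{-\Omega(n)}$, by Hoeffding's inequality. By Lemma 8, it accepts with probability $n^{-\omega(1)}$ if the stream comes from $\mathcal D$. In that case, however, it accepts with conditional probability $1-e^{-\Omega(n)}$ whenever $\mathcal D(S)>\mathcal D_0(S)+n^{-\kappa}$. So this event has probability $n^{-\omega(1)}$. Finally, $\mathcal D_0(S)\le\operatorname{vol}(S)/V$ by Lemma 8. ∎

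**Remark** (Other representations). The distribution $\mathcal D$ is a mixture of uniform distributions on cubes of side $1/Q$, so its density is at most $Q^d\le2^{d^2}$. Part 2 therefore extends to any representation of $S$ that can be converted in polynomial time to a circuit for a set that differs from $S$ by volume at most $2^{-2d^2}$.

## 5. Hardness for Statistical Query Learners

In the SQ model we can drop all noise and let the secret matrix be real. The points then lie exactly on a hyperplane.

**Theorem 9.** *Let $\lambda:=\lfloor(\log d)^2/(\log\log d)^4\rfloor$. For all large $d$, there is a randomly chosen distribution $\mathcal D$ on a bounded subset of $\mathbb R^d$ such that:*

1. *With probability $1-o(1)$, some hyperplane has coverage at least $1-1/\log d$.*
2. *There is a way to answer queries within tolerance $2^{-\lambda/10}$ such that, for every learner making at most $2^{\lambda/10}$ queries, with probability $1-o(1)$,*
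$$\mathcal D(S)\le\operatorname{vol}(S)+2^{-\lambda/10}.$$

A bounded subset of a hyperplane lies in ellipsoids of arbitrarily small volume, whereas coverage $1/d$ forces $\operatorname{vol}(S)\ge1/(2d)$. This gives Theorem 2. The same conclusion holds for the affine images of any bounded set with nonempty interior, such as simplices or parallelepipeds.

**Proof.** Take $q=2$ and $W:=\lceil3\sqrt{\lambda\ln\log d}\rceil$. Then $\Delta\log(16\lambda)=o(\log d)$, so $N=d^{o(1)}$. Set $n:=d-N\ge4N$ and $h:=\lceil4\log n\rceil+1$.

Choose a uniform key $s$, and a matrix $R\in\mathbb R^{N\times n}$ with independent entries uniform on $[0,2]$. Let $\mathrm{ENC}(f):=(a,\langle a,s\rangle+f(s))$, with $a\in\mathbb Z_2^\lambda$ fresh and uniform. This oracle is valid for $s$.

To draw from $\mathcal D$, take $z$ uniform on $[1,2)^n$, and set $k:=\lfloor Rz\rfloor$ and $g:=Rz-k$. Since $\|k\|_1\le4Nn<2^{h-1}$, we may run Algorithm 1 on $k$ to obtain $\Phi$. Return $(z,g+\Phi)$.

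The key is balanced with probability $1-o(1)$. In that case, by Proposition 4, the hyperplane $\{(z,x):\langle x-Rz,\psi(s)\rangle=0\}$ has coverage at least $1-2h(\log d)^{-9/2}\ge1-1/\log d$. This proves part 1.

Let $\mathcal D_1$ be obtained by making the oracle blank. Let $\mathcal D_0$ be obtained by also replacing $g$ with an independent uniform point of $[0,1)^N$. Then $\mathcal D_0$ involves no secrets and has density at most $1$. We claim that every fixed query $F$ satisfies
$$\mathbb E_{s,R}\,|\mathcal D(F)-\mathcal D_0(F)|\le2^{-\lambda/3}. \tag{5}$$

*From $\mathcal D$ to $\mathcal D_1$.* This step uses the orthogonality of parities, as in Blum et al. (1994). Fix $R$ and $z$. The query becomes a function $F'$ of $(c_0,\dots,c_{h-1})$ that is bounded by $1$ and does not depend on $s$. Let $\theta_s(a,b):=(-1)^{b+\langle a,s\rangle}$. Relative to the uniform distribution, the ciphertexts have density
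$$\prod_{l}\Big(1+(-1)^{f_l(s)}\theta_s(c_l)\Big).$$
So blanking the oracle changes the conditional expectation of the query by at most
$$\sum_{\emptyset\ne J\subseteq\{0,\dots,h-1\}}\Big|\,\mathbb E_{\rm unif}\Big[F'\prod_{l\in J}\theta_s(c_l)\Big]\Big| .$$
For fixed nonempty $J$, the $2^\lambda$ functions $\prod_{l\in J}\theta_s(c_l)$ are orthonormal. By Bessel's inequality, the term for $J$ has average at most $2^{-\lambda/2}$ over $s$. Hence
$$\mathbb E_{s,R}\,|\mathcal D(F)-\mathcal D_1(F)|\le2^{h-\lambda/2}. \tag{6}$$

*From $\mathcal D_1$ to $\mathcal D_0$.* For $H\in L^2([1,2)^n\times[0,1)^N)$, define
$$(\mathcal TH)(R):=\mathbb E_z\,H(z,Rz\bmod1)-\int H .$$
Then $\mathcal D_1(F)-\mathcal D_0(F)=(\mathcal TH)(R)$ for the function $H(z,g):=\mathbb E\,F(z,g+\Phi)$, where $\Phi$ comes from the blank oracle. This function has $\|H\|_2\le1$.

For each $z$, the coordinates of $Rz$ are independent, and each has an independent summand that is uniform on an interval of length at least $2$. So $Rz\bmod1$ has density at most $(3/2)^N$, and $\mathcal T$ is a bounded operator into $L^2$ of the law of $R$. It therefore suffices to estimate its norm on finite sums $H=\sum_{m\in\mathbb Z^N}H_m(z)e^{2\pi\mathrm i\langle m,g\rangle}$. For such a sum,
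$$(\mathcal TH)(R)=\sum_{m\ne0}\widehat H_m(R^\top m),\qquad\widehat H_m(\zeta):=\int_{[1,2)^n}H_m(z)\,e^{2\pi\mathrm i\langle\zeta,z\rangle}\,dz .$$

The coordinates of $R^\top m$ are independent, each with density at most $1/(2\|m\|_\infty)$. By Plancherel's theorem,
$$\mathbb E_R\,|\widehat H_m(R^\top m)|^2\le(2\|m\|_\infty)^{-n}\|H_m\|_2^2 .$$
The triangle and Cauchy–Schwarz inequalities, together with $n\ge4N$, now give
$$\|\mathcal T\|^2\le\sum_{m\ne0}(2\|m\|_\infty)^{-n}\le\sum_{j\ge1}(2j+1)^N(2j)^{-n}\le\sum_{j\ge1}(2j)^{-n/2}\le2^{1-n/2}.$$
Combining this with (6) proves (5), since $h=o(\lambda)$ and $\lambda=o(n)$.

*Adaptive queries.* Answer a query $F$ with $\mathcal D_0(F)$ whenever this is within the tolerance, and with $\mathcal D(F)$ otherwise. Fix the learner's random bits, and consider the run in which every answer is $\mathcal D_0(F)$. Its queries and its output $S_0$ do not depend on $(s,R)$.

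Apply (5) and Markov's inequality to each of these queries and to $\mathbf 1_{S_0}$. Except with probability
$$(2^{\lambda/10}+1)\,2^{-\lambda/3+\lambda/10}=o(1),$$
all of them have expectations under $\mathcal D$ and $\mathcal D_0$ that differ by at most $2^{-\lambda/10}$. On this event the actual run outputs $S_0$, and
$$\mathcal D(S_0)\le\mathcal D_0(S_0)+2^{-\lambda/10}\le\operatorname{vol}(S_0)+2^{-\lambda/10}. \qquad∎$$

**Remark** (Noiseless instances). Lattice reduction can solve some noiseless problems that are hard for SQ learners (Song et al., 2021). We therefore claim the infinite gap only in the SQ model. Theorem 6 is the statement that covers lattice-based learners.

## 6. Other Applications

In this section the assumptions and notation are those of Theorem 6.

### 6.1 Conformal Prediction

A conformal predictor guarantees $\mathbb E\,\mathcal D(S)\ge1-\alpha$ for every distribution.

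**Corollary 10.** *Fix $\alpha\in(0,1)$. Every efficient learner with this guarantee has $\mathbb E\operatorname{vol}(S)\ge(1-\alpha-o(1))V$ on the randomly chosen $\mathcal D$. Yet with probability $1-o(1)$, an ellipsoid of volume at most $2^{-(1-o(1))ML}V$ has coverage $1-o(1)$.*

**Proof.** Taking expectations in part 2 of Theorem 6 gives $1-\alpha\le\mathbb E\operatorname{vol}(S)/V+o(1)$. The second statement is part 1. ∎

### 6.2 Density Estimation with Outliers

The Gaussian with the best *average* log-likelihood is easy to compute. The next result shows that no model with a tractable likelihood can match the best Gaussian on *most* points. An *efficient density estimator* is an efficient learner whose output circuit computes a probability density $\hat p$ that is constant on dyadic cubes.

**Corollary 11.** *For every efficient density estimator, with probability $1-o(1)$ there is a Gaussian density $p_\star$ such that*
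$$\log\frac{p_\star(w)}{\hat p(w)}\ge(1-o(1))ML$$
*for all $w$ in a set of coverage $1-o(1)$.*

**Proof.** The set $S:=\{\hat p\ge2^{\lceil\log(n/V)\rceil}\}$ is the output of an efficient learner and has volume at most $V/n$. By Theorem 6, it has coverage at most $2/n$ with probability $1-o(1)$. Outside $S$ we have $\hat p\le2n/V$.

Let $\Lambda$ and $E$ be as in Lemma 7, and let $p_\star$ be the density of $\mathcal N(0,(\Lambda^\top\Lambda)^{-1})$. On $E$, Stirling's formula gives
$$p_\star\ge(2\pi e)^{-d/2}|\det\Lambda|=\frac{\omega_d\,d^{d/2}(2\pi e)^{-d/2}}{\operatorname{vol}(E)}=\frac{\Omega(d^{-1/2})}{\operatorname{vol}(E)} .$$
The claim therefore holds on $E\setminus S$. ∎

## 7. Conclusion

Allowing confidence sets of arbitrary shape does not remove the dependence on the condition number when competing with ellipsoids. We proved this for all efficient learners under two lattice assumptions, and for SQ learners without assumptions. In both cases it holds with almost the largest possible slack in coverage.

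Three questions remain. Our condition numbers are superpolynomial, so the results say nothing about $\beta=\operatorname{poly}(d)$. Our exponent of $\beta$ is $2^{(\log d)^{1/3}}$, far below the exponent $O(\gamma d)$ in the upper bound of Gao et al. (2025b). Finally, we do not know whether circular security can be replaced by plain LWE.

## Appendix A. Proof of Lemma 5

We evaluate branching programs as in Brakerski and Vaikuntanathan (2014), using the multiplexer gate of Chillotti et al. (2020), and then bootstrap as in Gentry (2009).

Let $t:=(-s,1)$. Say that a ciphertext $c$ *encrypts $\mu\in\{0,1\}$ with error $B$* if $\langle c,t\rangle\equiv\mu q/2+e\pmod q$ for some $|e|\le B$. For large $\lambda$ we have $\ell\le\lambda$, so $G$ has at most $2\lambda^2$ rows.

*One branching step.* Given ciphertexts $c_0$ and $c_1$, binary expansion gives a $0/1$ vector $w$ with $G^\top w=c_1-c_0$. Put $c:=c_0+A_i^\top w$. Then
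$$\langle c,t\rangle=\langle c_0,t\rangle+s_i\langle c_1-c_0,t\rangle+w^\top Z_it=\langle c_{s_i},t\rangle+w^\top Z_it .$$
Modulo $q$, the entries of $Z_it$ are at most $\lambda$ in absolute value. So $c$ encrypts the same bit as $c_{s_i}$, with error larger by at most $2\lambda^3$.

*Shallow circuits.* Consider a branching program in the bits of $s$. Assign the ciphertext $(0,\mu q/2)$ to each sink with label $\mu$, and apply the branching step backward from the sinks. The source receives an encryption of the program's value at $s$, with error at most $2\lambda^3$ times the length of the program. By the theorem of Barrington (1989), a fan-in-two circuit of depth $D$ can be converted in time $2^{O(D)}$ to a program of width $5$ and length $2^{O(D)}$.

*General circuits.* For a fixed ciphertext $c$, computing $\operatorname{Dec}_s(c)$ from $s$ amounts to adding $\lambda+1$ numbers of $\ell\le\lambda$ bits and inspecting two bits of the sum. Iterated addition has efficiently constructible circuits of logarithmic depth. So for any $c$ and $c'$, the function
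$$s\mapsto\mathrm{NAND}\big(\operatorname{Dec}_s(c),\operatorname{Dec}_s(c')\big)$$
has a circuit of depth $O(\log\lambda)$, with a constant that does not depend on $\kappa_0$.

We can therefore compute, in polynomial time, an encryption of its value with error at most $\lambda^{\kappa_1}$, for an absolute constant $\kappa_1\ge1$. The same holds for each input bit $s_i$ and for the constants. Choose $\kappa_0:=\kappa_1+1$, so that this error is at most $q/8$ for large $\lambda$. Ciphertexts with such error decrypt correctly. Write $f$ with NAND gates and process them in topological order. By induction, every gate receives an encryption of its value with error at most $q/8$. ∎
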